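# Limits of Reciprocal-Barrier Safety for Force-Controlled Mobile Robots With Actuator Lag

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reciprocal control barrier function of Han and Wang certifies the safety of a force-controlled nonholonomic robot at every initial speed, given ideal actuators and unbounded inputs. We study how far this guarantee extends to linear actuator dynamics. For a mass launched at high speed $v_0$ between two walls, with an actuator of relative degree $n\ge1$, every confining input must reach order $v_0^{n+2}$, either in the middle of the corridor or *toward* the nearer wall. This order is optimal. Consequently, the Han–Wang controller with a diagonal velocity weight has solutions that break down in finite time whenever its parking axis has a free segment between two transversal walls. This holds for all gains, all monotone barrier profiles, and every strictly proper force actuator, however fast. For the barrier $1/h$, open sets of fast initial states give exponentially small clearance with one lag per input and collision with two. Finally, we construct a memoryless feedback that is safe for every force actuator of relative degree at most one with positive high-frequency gain.

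## I. Introduction

Repulsion that becomes unbounded at an obstacle is a classical means of collision avoidance. It underlies both artificial potential fields [2] and reciprocal control barrier functions (CBFs) [3], [4]. Han and Wang [1] adapted safe backstepping [5] to reciprocal CBFs. For the force-controlled unicycle with safe positions $\{h>0\}$ and velocity $\eta$, they obtained the barrier $1/h+\eta^\top H\eta$. They combined it with a control Lyapunov function (CLF) in the $\gamma m$-quadratic program (QP) of [4]. This barrier places no restriction on the initial velocity. The later design [6] gives up that property by using a zeroing barrier, whereas [7] retains it with a different reciprocal barrier. All three designs assume that the commanded force is delivered instantly.

Several methods address actuator dynamics. In [8], a known bound on the unmodeled dynamics enters the CBF condition through an auxiliary filter, and the resulting program need not be feasible. In [9], [10], time-scale separation is used to transfer safety from a reduced model. Funnel-based designs [11], [12] handle higher relative degree through output derivatives or filters. These works provide sufficient conditions. They do not decide whether the guarantee of [1] survives a sufficiently fast actuator, or whether a steeper barrier would make it survive.

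This letter answers both questions negatively and identifies what is missing. The contributions are:

1. A lower bound of optimal order for straight-line motion between two walls (Theorem 1). It applies to arbitrary input signals, including those computed with full knowledge of the actuator.
2. Consequences for the controller of [1]: finite-time breakdown on its parking axis (Proposition 1), and exponentially small clearance or collision from open sets of fast states (Proposition 2).
3. A time-invariant memoryless feedback that tolerates one lag of unknown size at every speed (Theorem 2). The same feedback can fail with two lags (Proposition 3).

Three ingredients have classical origins. The sign argument in Lemma 2 comes from the oscillation theory of higher-order equations [13]; oscillatory blow-up for autonomous fourth-order equations is proved in [14]. The relation between cubed speed and logarithmic clearance in Proposition 2 is familiar from the thin-film equation $y'''=y^{-2}$ [15]. Theorem 2 is motivated by the robustness of $L_gV$ feedback to passive input dynamics [16].

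Section II introduces the actuator model and proves the lower bound. Section III formulates the robot problem and gives the main results. Section IV contains two examples, and Section V concludes.

## II. Limits of Repulsive Feedback

### A. Actuator Dynamics

An *actuator* is a finite-dimensional linear time-invariant system that maps a scalar command $u$ to an acceleration $\dot v$. Its transfer function $G\ne0$ has relative degree $n\ge0$ and high-frequency gain $g:=\lim_{s\to\infty}s^nG(s)$. An ideal actuator has $G=1$. A cascade of $n$ lags has $G=\prod_j(\tau_js+1)^{-1}$ and $1/g=\tau_1\cdots\tau_n$.

Commands are measurable and locally bounded. We write
$$
(Ju)(t):=\int_0^tu,\qquad \bar v(t):=\max_{[0,t]}|v|.
$$
The letter $c$ denotes positive constants that may change from line to line.

**Lemma 1.** *On every bounded time interval starting at zero,*
$$
\dot v=gJ^nu+d,\qquad |d|\le c\,\big(1+|v(0)|+|v|+J|v|\big). \tag{1}
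$$
*The constant depends only on the interval, the actuator, and a bound on its initial state.*

*Proof.* The rational function $1-g/(s^nG(s))$ is strictly proper, so its impulse response $\ell$ is smooth. Let $f_0$ be the free response of the actuator. Applying the operator $y\mapsto y-\ell*y$ to $\dot v-f_0$ gives $gJ^nu$. Hence $d=\ell*\dot v+f_0-\ell*f_0$. The bound follows from $\ell*\dot v=\ell(0)v-\ell(t)v(0)+\dot\ell*v$. ∎

### B. A Lower Bound Between Two Walls

Consider $\dot x=v$ on $(-L,L)$, where $\dot v$ is the output of an actuator. A strong braking command leaves a strong force in the actuator, and repulsion cannot remove this force before the next wall is approached. The following lemma quantifies the resulting gain in speed.

**Lemma 2 (Rebounds).** *Let $\sigma\in(0,1)$, $n\ge1$, and $g\ne0$. Suppose that $x\in C^2[0,T]$ satisfies $|x|<1$, $x(0)=0<v(0)$, and*
$$
\dot v=gJ^nf+r,\qquad |r|\le\sigma\bar v^2/64,
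$$
*where $f$ is bounded and measurable, $xf\le0$, and $f=0$ whenever $|x|\le\sigma$. Then $\bar v(t)(T-t)\le120/\sigma$ on $[0,T]$. Moreover, $|v|$ grows by a factor of at least $1+\sigma/4$ from each zero of $x$ to the next.*

*Proof.* Suppose first that $g>0$. Put $w_j:=gJ^jf$ and $\varepsilon:=\sigma/16$. Call a zero $t_0$ of $x$ *aligned* if
$$
\bar v(t_0)\le2|v(t_0)|\quad\text{and}\quad v(t_0)w_j(t_0)\ge0\ \ (1\le j\le n).
$$
The initial time is aligned. Consider an aligned zero $t_0<T$, with $v(t_0)>0$ by symmetry. Let $t_*$ be the next zero of $x$, or $T$ if there is none. Put $P(t):=\max_{[t_0,t]}|v|$. On $[t_0,t_*]$ we have $f\le0$, $\bar v\le2P$, and $|r|\le\varepsilon P^2$.

*Step 1: Braking is never released.* We claim that if $w_j(t)<0$, then $w_1,\dots,w_j$ are negative and nonincreasing on $[t,t_*]$. For $j=1$, this follows from $f\le0$. For $j>1$, the inequality $w_j(t)<0\le w_j(t_0)$ forces $w_{j-1}$ to be negative at an earlier time, and induction applies.

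Thus $A:=\max\{0,-w_n\}$ is nondecreasing on $[t_0,t_*]$. It vanishes until $x$ first exceeds $\sigma$.

*Step 2: Duration.* We divide $[t_0,t_*]$ into at most three phases.

The first phase lasts while $v>P/2$. It covers a distance less than one, so at time $t$ its remaining duration is at most $2/P(t)$. Suppose it ends at $t_1$ with $v(t_1)=P_1/2$, where $P_1:=P(t_1)$. Integrating $v\dot v$ from the time of peak speed gives
$$
\tfrac38P_1^2\le A(t_1)+\varepsilon P_1^2. \tag{2}
$$

The second phase lasts until $v=-P_1$. While $P=P_1$, Step 1 and (2) give
$$
\dot v\le-(\tfrac38-2\varepsilon)P_1^2\le-P_1^2/4.
$$
Hence $v$ decreases, $P$ remains equal to $P_1$, and this phase lasts at most $6/P_1$.

The third phase is the rest of the interval. As long as $v<0$, the term $w_n<0$ can only increase the speed. Integrating $v\dot v$ from the latest time of peak speed gives
$$
v^2\ge(1-2\varepsilon)P^2. \tag{3}
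$$
Therefore $v$ stays negative, and the remaining duration is at most $2/P(t)$. Adding the three bounds yields
$$
t_*-t\le10/P(t),\qquad t\in[t_0,t_*]. \tag{4}
$$

*Step 3: Gain in speed.* Suppose $x(t_*)=0$. Then $v$ vanishes at a unique time $t_2$, which lies in the second phase. Since $A(t_2)>0$, we have $X:=x(t_2)\in(\sigma,1)$. Integrating $v\dot v$ before and after $t_2$ gives
$$
P_1^2\le2A(t_2)(X-\sigma)+2\varepsilon P_1^2,\qquad
v(t_*)^2\ge2A(t_2)X-2\varepsilon P(t_*)^2.
$$
As $X/(X-\sigma)\ge1/(1-\sigma)$, it follows that
$$
v(t_*)^2+2\varepsilon P(t_*)^2\ge\frac{1-2\varepsilon}{1-\sigma}P_1^2>(1+2\varepsilon)P_1^2.
$$
Thus $P(t_*)>P_1$, so $t_*$ lies in the third phase. Using (3),
$$
v(t_*)^2\ge\frac{(1-2\varepsilon)^2}{1-\sigma}P_1^2\ge(1+\sigma/4)^2v(t_0)^2.
$$
Together with (3) and Step 1, this shows that $t_*$ is aligned.

*Step 4: Summation.* By induction, all zeros are aligned. There are finitely many because $v$ is bounded on $[0,T]$. By (4), the excursion containing $t$ ends within time $20/\bar v(t)$. If another follows, its initial speed is at least $\bar v(t)/2$. Summing (4) over the later excursions gives
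$$
\bar v(t)(T-t)\le20+20(1+4/\sigma)\le120/\sigma.
$$

If $g<0$, then $A=0$ on the first excursion, so (2) is impossible. The first phase then lasts until $T$, and the bound follows from Step 2. ∎

**Theorem 1 (Lower bound).** *Fix $L>0$, $\sigma\in(0,1)$, an actuator of relative degree $n\ge1$, and its initial state. Define*
$$
\kappa:=\frac1{|g|}\Big(\frac{\sigma}{256L}\Big)^{n+1}.
$$
*The following holds for all sufficiently large $v_0$. Suppose that $x(0)=0$, $v(0)=v_0$, and that on $[0,T)$ we have $|x|<L$ and*
$$
\begin{aligned}
|u|&\le\kappa\bar v^{\,n+2}&&\text{when }|x|\le\sigma L,\\
u\operatorname{sgn}x&\le\kappa\bar v^{\,n+2}&&\text{when }|x|>\sigma L.
\end{aligned} \tag{5}
$$
*Then*
$$
\bar v(t)(T-t)\le120L/\sigma,\qquad t\in[0,T). \tag{6}
$$
*In particular, $T\le120L/(\sigma v_0)$. The speed grows by a factor of at least $1+\sigma/4$ between consecutive zeros of $x$.*

Condition (5) allows arbitrarily strong repulsion near the walls. To confine the mass for longer, an input must exceed $\kappa v_0^{n+2}$ in the middle zone or in the direction of the nearer wall.

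*Proof.* Dividing $x$, $u$, and the actuator state by $L$, we may take $L=1$. Put $N:=120/\sigma$. Let $u^{\rm s}$ be $u$ saturated at $\pm\kappa\bar v^{n+2}$. By (5), $f:=u-u^{\rm s}$ satisfies the conditions of Lemma 2. By (1),
$$
\dot v=gJ^nf+r,\qquad r:=gJ^nu^{\rm s}+d,
$$
and $r$ is continuous. Choose $v_0>N$ so large that (1) gives $|d|\le\sigma\bar v^2/128$ for $t\le1$.

Suppose that $|r|$ first reaches $\sigma\bar v^2/64$ at a time $t<\min\{T,1\}$. Put $M:=\bar v(t)$. Lemma 2 on $[0,t]$ gives $\bar v(t-t')\le\min\{M,N/t'\}$. Hence
$$
|gJ^nu^{\rm s}|(t)\le|g|\kappa\int_0^\infty (t')^{n-1}\min\{M,N/t'\}^{n+2}\,dt'
=|g|\kappa N^n\Big(\frac1n+\frac12\Big)M^2\le\frac{3\sigma}{512}M^2.
$$
Thus $|r(t)|\le7\sigma M^2/512<\sigma M^2/64$, a contradiction.

Lemma 2 therefore applies on $[0,T']$ for every $T'<\min\{T,1\}$. It gives $\min\{T,1\}\le N/v_0<1$, and the remaining assertions follow. ∎

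**Remark 1 (Optimal order).** Consider a cascade of $n$ lags, initially at rest. Choose a smooth $\chi:[0,\infty)\to[0,1]$ that equals one on $[0,\sigma]$ and zero beyond $(1+\sigma)/2$. The velocity $v=v_0\chi(v_0t/L)$ stops the mass inside the corridor. Its command $u=\prod_j(\tau_j\frac d{dt}+1)\dot v$ vanishes in the middle zone. For large $v_0$,
$$
|u|\le c\,\tau_1\cdots\tau_n\,v_0^{n+2}/L^{n+1},
$$
where $c$ depends only on $n$ and $\sigma$. This matches Theorem 1 in the speed, the width, and every time constant.

## III. Problem Formulation and Main Results

Consider the robot
$$
\dot x=v\cos\theta,\qquad \dot y=v\sin\theta,\qquad \dot\theta=\omega. \tag{7}
$$
The accelerations $\dot v$ and $\dot\omega$ are produced from commands $u_1$ and $u_2$ by actuators of relative degrees $n_1,n_2$ and high-frequency gains $g_1,g_2$. Write $\eta:=[v\ \ \omega]^\top$ and $e_\theta:=[\cos\theta\ \ \sin\theta]^\top$.

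The admissible positions form the set $\Omega:=\{h>0\}$, where $h\in C^2(\mathbb R^2)$. A closed loop is *safe* if every maximal solution starting with position in $\Omega$ exists for all $t\ge0$ and remains there.

We recall the controller of [1]. Let $(\rho,\phi)$ be polar coordinates of the position, and let $\alpha:=\theta-\phi$. Define
$$
v^*:=-k_\rho\rho\cos\alpha,\qquad
\omega^*:=-k_\alpha\alpha-k_\rho\operatorname{sinc}(2\alpha)(\alpha-\lambda\phi),
$$
together with $z:=(v-v^*)/\rho$ and $\tilde\omega:=\omega-\omega^*$. The CLF is
$$
\mathcal V:=\mu\ln(1+V)+\frac{z^2}{2k_z}+\frac{\tilde\omega^2}{2k_\omega},\qquad
V:=\frac\nu2(\rho^2+\lambda\phi^2+\alpha^2)+[\alpha\ \ \phi]\,Q\,[\alpha\ \ \phi]^\top,
$$
with positive gains and $Q>0$. The CBF is $B:=B_1+\eta^\top H\eta$ with $H=H^\top>0$. We allow $B_1=\beta(h)$ for any positive $C^1$ profile with $\beta'\le0$ and $\beta(0^+)=\infty$. The choice in [1] is $\beta(h)=1/h$.

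Put $\bar u:=[u_1/\rho\ \ u_2]^\top$ and $b:=[z/k_z\ \ \tilde\omega/k_\omega]$. With ideal actuators, $\dot{\mathcal V}=L_f\mathcal V+b\bar u$. Let $\dot V^*$ be the derivative of $V$ when $(v,\omega)=(v^*,\omega^*)$, and set
$$
a:=L_f\mathcal V\pm\Big(\frac{z^2+\tilde\omega^2}2-\frac{\epsilon\dot V^*}{1+V}\Big),\qquad 0<\epsilon<\mu.
$$
The upper sign agrees with the CLF definition in [1], while the lower sign is the one printed in its QP. Our results hold for both. The command solves
$$
\begin{aligned}
\min_{\bar u,\delta}\ &|\bar u|^2+m|\delta|^2\\
\text{s.t. }&\gamma_f(a)+b(\bar u+\delta)\le0,\\
&v\,\nabla B_1\cdot e_\theta+2\eta^\top Hu\le\alpha_B(1/B),
\end{aligned} \tag{8}
$$
where $m,\gamma\ge1$, $\gamma_f(a):=\max\{a,\gamma a\}$, and $\alpha_B\in\mathcal K$.

### A. Finite-Time Breakdown

**Assumption 1.** There are $0<x_-<x_+$ such that $h(x,0)>0$ on $(x_-,x_+)$, $h(x_\pm,0)=0$, and $\partial_xh(x_\pm,0)\ne0$.

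Let $x_c$ and $L$ be the midpoint and half-length of this segment. An *axial launch* has $x(0)=x_c$, $v(0)=v_0>0$, $y(0)=\theta(0)=\phi(0)=\omega(0)=0$, and both actuators at rest.

**Proposition 1.** *Suppose that Assumption 1 holds, $H$ is diagonal, and $n_1\ge1$. Fix any gains and any profile $\beta$ as above. For every sufficiently large $v_0$, the closed loop (7), (8) has a maximal solution from the axial launch with the following properties.*

*(i) It is defined only on $[0,T)$, where $T\le240L/v_0$, and $\liminf_{t\to T}h=0$.*

*(ii) If $n_1=1$, $g_1>0$, and $B_1=1/h$, then it crosses $x_c$ infinitely often before $T$, at speeds tending to infinity.*

*Proof.* On the axis $y=\theta=\omega=0$, we have $\rho=x$, $\tilde\omega=0$, and $z=v/x+k_\rho$. With $\psi:=\nu x^2/(1+\nu x^2/2)\in(0,2)$, direct calculation gives
$$
a=-(\mu\mp\epsilon)k_\rho\psi+z\Big(\mu\psi\pm\frac z2-\frac{(z-k_\rho)^2}{k_z}\Big). \tag{9}
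$$
Neither constraint in (8) involves $u_2$. Thus $u_2=0$, and solutions of the system restricted to the axis solve the full system.

Without the barrier constraint, the force command would be
$$
u^{\rm c}=-\frac{\gamma m}{m+1}\,\frac{k_zx\max\{a,0\}}z,
$$
which is zero near $z=0$. By (9), $u^{\rm c}$ is continuous and $|u^{\rm c}|\le c(1+v^2)$ on $[x_-,x_+]$.

After minimization over $\delta$, problem (8) is a strictly convex problem in one variable. Its solution is the projection of $u^{\rm c}$ onto
$$
\{u_1:\ 2H_{11}v(u_1-F)\le\alpha_B(1/B)\},\qquad F:=-\frac{\partial_xB_1}{2H_{11}}.
$$
This projection is continuous, since the constraint is inactive near $v=0$. It lies between $u^{\rm c}$ and $F$, since $F$ is feasible.

The function $F$ is locally bounded, nonpositive near $x_+$, and nonnegative near $x_-$. Consequently,
$$
u_1\operatorname{sgn}(x-x_c)\le c(1+v^2) \tag{10}
$$
on the whole segment, and $|u_1|\le c(1+v^2)$ on each compact subsegment.

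(i) Take a maximal solution on the axis. Since $n_1+2\ge3$, condition (5) holds for $x-x_c$ with $\sigma=1/2$ when $v_0$ is large. Theorem 1 gives $T\le240L/v_0$. Furthermore, (6) implies
$$
(J\bar v^2)(t)\le\int_0^\infty\min\{\bar v(t),240L/t'\}^2\,dt'=480L\,\bar v(t). \tag{11}
$$
If $h$ were bounded away from zero, then $|u_1|\le c\bar v^2$, and (1) and (11) would give $|\dot v|\le c\bar v$. By Grönwall's inequality, $v$ would be bounded, and so would the command and the actuator state. This contradicts maximality.

(ii) Suppose that $x\ge x_c$ near $T$; the case $x\le x_c$ is symmetric. By (i), $\limsup_{t\to T}x=x_+$. By (1), (10), and (11), $\dot v\le c\bar v$. Choose $t_1$ so close to $T$ that
$$
v(t)\le v(t')+\bar v(t)/2,\qquad t_1\le t'\le t<T. \tag{12}
$$

Suppose first that $\bar v$ is unbounded. For $t$ near $T$, we have $\bar v(t)>2\bar v(t_1)$. Choose $t'\in(t_1,t]$ with $|v(t')|=\bar v(t)$. Applying (12) on $[t_1,t']$ gives $v(t')<\bar v(t)$, so $v(t')=-\bar v(t)$. Applying it on $[t',t]$ gives $v(t)<0$. Thus $x$ decreases near $T$, a contradiction.

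Suppose instead that $v$ is bounded. Then $h\le c(T-t)$ and $u_1$ is bounded above. The barrier constraint gives
$$
\frac d{dt}\frac1h\le c(1+|u_1|)\le c'-cu_1
$$
for some constant $c'$. Integrating and using (1), we obtain $\dot v\le c-c''/(T-t)$ with $c''>0$. Hence $v\to-\infty$, again a contradiction.

Therefore $x-x_c$ changes sign infinitely often. By Theorem 1, the crossing speeds grow at least geometrically. ∎

**Remark 2.** With ideal actuators, the same launches give complete safe solutions, because $B$ stays bounded on bounded time intervals and $\rho\ge x_->0$. The breakdown is therefore due to the actuator, and does not involve the polar singularity. Theorem 1 applies equally to potential-field control with linear damping, provided the potential increases toward each wall near that wall.

### B. Clearance at the First Approach

The solutions in Proposition 1 lie in a lower-dimensional set. The next result holds on open sets, needs only one wall, and allows any $H>0$.

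**Proposition 2.** *Let $B_1=1/h$. Suppose that the ray from the initial position in direction $e_{\theta(0)}$ first meets $\{h=0\}$ transversally, and avoids the origin up to and including that point. Let $\omega(0)$ and the initial actuator states range over a bounded set. There is $c_0>0$ such that, for all sufficiently large $v(0)=v_0$, every maximal solution of (7), (8) satisfies the following.*

*(i) If $n_1,n_2\ge1$, it reaches $h=\exp(-c_0v_0^3)$ with $v\ge v_0/2$.*

*(ii) If $n_1,n_2\ge2$, it reaches $h=0$ with $v\ge v_0/2$.*

*Both events occur within time $c/v_0$. The constants are uniform over nearby initial poses.*

For comparison, with ideal actuators the barrier inequality gives $1/h\le cv_0^2$ over the same time interval.

*Proof.* Fix a small $\varepsilon_0\in(0,1/2)$. Consider the maximal interval on which $h>0$ and
$$
|\eta-[v_0\ \ 0]^\top|\le\varepsilon_0v_0. \tag{13}
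$$
The path has curvature at most $2\varepsilon_0$ there. As a function of arc length, $h$ is therefore $C^1$-close to its restriction to the ray.

For small $\varepsilon_0$, the path has bounded length and stays away from the origin. By transversality, it consists of an initial part on which $h\ge1/c$, possibly followed by a part on which $\dot h\le-v_0/c$. Hence
$$
t\le c/v_0,\qquad h(t-t')\ge\big(h(t)+v_0t'\big)/c\quad(0\le t'\le t). \tag{14}
$$

For large $v_0$, we have $|a|\le cv_0^3$ and $|b|\ge v_0/c$ in this region. A feasible point of (8) is
$$
u=-\tfrac12H^{-1}[\nabla B_1\cdot e_\theta\ \ 0]^\top,\qquad
\delta=-\bar u-\gamma_f(a)\,b^\top/|b|^2.
$$
Comparing costs shows that the minimizer satisfies $|u|\le c(v_0^2+h^{-2})$. It is continuous because the two constraint gradients are linearly independent.

Take $n=1$ in case (i) and $n=2$ in case (ii). Integrating (1) in both channels and using (14),
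$$
|\eta(t)-[v_0\ \ 0]^\top|\le c+c\int_0^t\frac{(t')^n\,dt'}{(h(t)+v_0t')^2}. \tag{15}
$$
For $n=1$, the integral is at most $v_0^{-2}\ln(1+c/h(t))$. While $h\ge\exp(-c_0v_0^3)$, the right side of (15) is therefore at most $c+cc_0v_0$. This is below $\varepsilon_0v_0/2$ for small $c_0$ and large $v_0$. For $n=2$, the integral is at most $t/v_0^2$, so the same conclusion holds for all $h>0$.

Thus (13) cannot fail before the stated level of $h$ is reached. The solution can be continued while $h$ is bounded away from zero, and the available time is bounded by (14). Hence that level is reached. All estimates are uniform over nearby initial poses. ∎

### C. Safety-Critical Control With One Lag

Theorem 1 suggests pulling toward the obstacle while the robot retreats, so as to discharge the actuator. The backstepping construction of [1] supplies such a term once its virtual velocity is changed from zero to a gradient law.

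Let $W\in C^2(\Omega)$ be nonnegative and tend to infinity at every point of $\partial\Omega$. Put $\Phi:=\nabla W\cdot e_\theta$, so that $\dot W=\Phi v$. The virtual velocity $v=-\Phi$ is safe. We add its time derivative to a nominal command $u^0$:
$$
u_1=u_1^0-\dot\Phi,\qquad u_2=u_2^0,\qquad
\dot\Phi=v\,e_\theta^\top\nabla^2W\,e_\theta+\omega\,\nabla W\cdot e_{\theta+\pi/2}. \tag{16}
$$
This feedback uses only the pose and the velocity.

**Theorem 2.** *Let $u^0$ be a continuous feedback satisfying $|u^0|\le c(1+|\eta|)$. Suppose that $n_1\le1$ and $g_1>0$, and let the torque actuator be arbitrary. Then (7), (16) is safe for all initial velocities and actuator states. On every bounded time interval,*
$$
W\le C(1+|\eta(0)|^2), \tag{17}
$$
*where $C$ does not depend on $\eta(0)$. If $n_1=1$, then $|\eta|^2$ obeys the same bound.*

*Proof.* Work on a bounded interval of existence, and put $R:=1+|\eta(0)|+J|v|$. Constants may depend on the initial pose and actuator states, but not on $\eta(0)$.

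Integrating (1) in the torque channel gives $|\omega|\le c(R+J|\omega|)$. Since $R$ is nondecreasing, Grönwall's inequality yields $|\omega|\le cR$. Hence $J|u^0|\le cR$.

If $n_1=1$, then (1) and (16) give
$$
\dot v=-g_1\Phi+\Delta,\qquad |\Delta|\le c(R+|v|).
$$
For $E:=W+v^2/(2g_1)+R^2$, the terms containing $\Phi$ cancel:
$$
\dot E=v\Delta/g_1+2R|v|\le cE.
$$

If $n_1=0$, integrating (1) gives $v=-g_1\Phi+\Delta$ with $|\Delta|\le cR$. For $E:=W+R^2$,
$$
\dot E=v(\Delta-v)/g_1+2R|v|\le cR^2\le cE.
$$

In both cases, Grönwall's inequality proves the stated bounds. The bounds on $R$ and $W$ confine the position to a compact subset of $\Omega$. Thus $\Phi$, $\eta$, $u$, and the actuator states are bounded, and the solution can be continued. ∎

**Remark 3.** If $\Omega$ is bounded, $n_1=1$, and $W=\exp(1/h)$, then $|\dot\Phi|\le c|\eta|h^{-4}W$. For a fast axial launch, Theorem 2 gives $|u|\le cv_0^3\ln^4v_0$ on $[0,1]$. A memoryless feedback that does not know the lag therefore attains the order in Theorem 1 up to a logarithmic factor.

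**Remark 4.** One may choose $W$ to vanish outside an arbitrarily thin boundary layer, so that $u=u^0$ elsewhere. The estimates use only the growth bound on $u^0$. They also hold for the saturated nominal controller of [1], as long as $\rho>0$ and that controller is defined. If the target lies in $\Omega$ outside the closed layer, its local asymptotic stability in polar coordinates with ideal actuators is unchanged. We make no stability claim under lag.

The restriction on the relative degree in Theorem 2 cannot be removed.

**Proposition 3.** *Suppose that Assumption 1 holds, $W=\beta(h)$ with $\beta'\le0$, and $u^0$ is as in Theorem 2 with $u_2^0=0$ on the axis. If $n_1\ge2$, then for every sufficiently fast axial launch, (7), (16) has a maximal solution with $T\le240L/v_0$.*

*Proof.* Take a maximal solution on the axis, where $\Phi=\partial_xW$. The signal
$$
U:=Ju_1=\Phi|_{t=0}-\Phi+Ju_1^0
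$$
drives $\dot v$ through the actuator $sG_1(s)$, which has relative degree $n_1-1\ge1$. The function $\Phi$ is locally bounded, nonnegative near $x_+$, and nonpositive near $x_-$. Also, $|Ju_1^0|\le c(1+\bar v)$ for $t\le1$.

For large $v_0$, the signal $U$ therefore satisfies (5) on $[0,\min\{T,1\})$, with $\sigma=1/2$ and $n=n_1-1$. Theorem 1 gives $\min\{T,1\}\le240L/v_0<1$. ∎

## IV. Examples

The constants in Theorem 1 are conservative. The first example shows that the loss of clearance already occurs at moderate speeds. All numbers are analytic bounds in SI units.

**Example 1.** Take the data of Example 2 in [1]: $h=1-x+8y^2$, $B=1/h+v^2+\omega^2$, $\alpha_B(s)=s$, $k_\rho=2$, $k_z=6$, and $\mu=1$. Start on the axis at $x=1/2$ with $v=10$ and the actuators at rest.

While $v\ge6$, the large parenthesis in (9) is at most $(6-v/x)(3+v/x)/6\le0$. Hence $u^{\rm c}=0$ and $-1/(2h^2)\le u_1\le0$.

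*Ideal actuator.* The barrier inequality gives $B^2\le102^2+2t$. The certified clearance exceeds $9$ mm during the first $100$ s.

*One lag with $\tau=0.05$.* While $v\ge6$, the speed is nonincreasing, and
$$
-\dot v\le\frac1{2\tau}J(h^{-2})\le\frac1{2\tau vh}.
$$
Using $\dot h=-v$ and integrating gives $v^3\ge1000-30\ln(1/(2h))$. The robot is still moving faster than $6$ m/s when it is $3\times10^{-12}$ m from the wall.

*Two lags with $\tau=0.05$.* The step response is nonnegative and at most $t^2/(2\tau^2)$. While $v\ge6$, we have $h(t-t')\ge6t'$ and $t\le1/12$. Thus
$$
10-v\le\frac{t}{144\tau^2}<0.24.
$$
The robot hits the wall at more than $9.7$ m/s.

*Feedback (16) with one lag.* Take $W=1/h$ and $u^0=0$. Then $\tau\dot v+v+h^{-2}=14$, and
$$
\frac d{dt}\Big(\frac{\tau v^2}2+\frac1h\Big)=14v-v^2\le14\dot x.
$$
Hence $1/h\le9+50\tau$ for all time. For $\tau=0.05$, the clearance exceeds $86$ mm.

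**Example 2.** Let $h=(25-x^2-y^2)\big((x-2)^2+y^2-1\big)$. This describes a circular room that contains the target and one circular obstacle. Assumption 1 holds on $(3,5)$.

Fix any lag $\tau>0$ in the force channel and any diagonal $H$. By Proposition 1, a sufficiently fast axial launch under (8) with $B_1=1/h$ rebounds infinitely often between the obstacle and the outer wall within time $240/v_0$. No other monotone profile $\beta$ restores safety. By Theorem 2, the single feedback (16) is safe in this room for every $\tau\ge0$.

## V. Conclusion

The guarantee of safety at every speed in [1] does not extend to any strictly proper linear force actuator. With a diagonal velocity weight and two transversal walls on the parking axis, it fails for all gains and all monotone barrier profiles. The cause is quantified by a lower bound of optimal order: a controller that acts moderately in the middle of a corridor must command a large force toward a wall. The derivative of a gradient virtual velocity supplies this force and tolerates one lag of any size.

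Two questions remain open here. We have not proved that the infinite rebounds of Proposition 1 occur from an open set of initial states. We also do not know whether some other memoryless feedback of pose and velocity is safe at every speed with two lags.

## References

[1] T. Han and B. Wang, "Safety-critical stabilization of force-controlled nonholonomic mobile robots," *IEEE Control Syst. Lett.*, vol. 8, 2024; arXiv:2408.10941.

[2] O. Khatib, "Real-time obstacle avoidance for manipulators and mobile robots," *Int. J. Robot. Res.*, vol. 5, no. 1, pp. 90–98, 1986.

[3] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, vol. 62, no. 8, pp. 3861–3876, 2017.

[4] M. Jankovic, "Robust control barrier functions for constrained stabilization of nonlinear systems," *Automatica*, vol. 96, pp. 359–367, 2018.

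[5] A. J. Taylor, P. Ong, T. G. Molnar, and A. D. Ames, "Safe backstepping with control barrier functions," in *Proc. IEEE Conf. Decis. Control*, 2022.

[6] B. Wang, T. Han, and G. Wang, "Further results on safety-critical stabilization of force-controlled nonholonomic mobile robots," arXiv:2510.14931, 2025.

[7] T. Han and B. Wang, "Scaling-based reciprocal control barrier functions for nonholonomic mobile robots," arXiv:2608.22633, 2026.

[8] P. Seiler, M. Jankovic, and E. Hellstrom, "Control barrier functions with unmodeled dynamics using integral quadratic constraints," arXiv:2108.10491, 2021.

[9] S. Di Gregorio, G. Carnevale, and G. Notarstefano, "Safe control of feedback-interconnected systems via singular perturbations," arXiv:2604.02132, 2026.

[10] S. Di Gregorio, G. Carnevale, and G. Notarstefano, "Singular perturbations for control systems safety," arXiv:2611.01266, 2026.

[11] T. Berger, A. Ilchmann, and E. P. Ryan, "Funnel control – a survey," arXiv:2310.03449, 2023.

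[12] L. Lanza, J. Köhler, D. Dennstädt, T. Berger, and K. Worthmann, "A model-free approach to control barrier functions for higher-order systems," arXiv:2606.04790, 2026.

[13] I. T. Kiguradze and T. A. Chanturia, *Asymptotic Properties of Solutions of Nonautonomous Ordinary Differential Equations*. Kluwer, 1993.

[14] F. Gazzola and R. Pavani, "Wide oscillation finite time blow up for solutions to nonlinear fourth order differential equations," *Arch. Ration. Mech. Anal.*, vol. 207, pp. 717–752, 2013.

[15] B. R. Duffy and S. K. Wilson, "A third-order differential equation arising in thin-film flows and relevant to Tanner's law," *Appl. Math. Lett.*, vol. 10, no. 3, pp. 63–68, 1997.

[16] R. Sepulchre, M. Janković, and P. V. Kokotović, *Constructive Nonlinear Control*. Springer, 1997.
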